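# EDGEWORTH EXPANSIONS AND SECOND-ORDER EFFICIENCY OF RANDOMIZED-ADAPTIVE DESIGNS

Claude

*Autonomous unpublished manuscript*

The efficient randomized-adaptive design (ERADE) of Hu, Zhang and He has an asymptotically normal allocation proportion whose variance attains the Cramér–Rao bound. We find the next term of this approximation for two treatments. We assume sample-mean estimators, finite third moments, a twice differentiable target, a positive limiting variance and a mild condition that prevents early neglect of a treatment. When the linearized target estimator is nonlattice, we prove an Edgeworth expansion with explicit coefficients and uniform error $o(n^{-1/2})$, a local limit theorem, and a limit law for the unnormalized tracking error. In the lattice case, provided that asymptotic ties are excluded, the expansion has an additional periodic term, which can make the local limit theorem fail. For exponential families in the nonlattice case, we derive a second-order concentration bound for all designs with a given median bias. The ERADE attains this bound at every level of randomization. The proofs rest on a path that runs backward through the trial.

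*AMS subject classifications.* Primary 62L05, 62E20; secondary 60F05, 60G50.

*Key words and phrases.* Response-adaptive designs, biased coin design, Edgeworth expansion, local limit theorem, second-order efficiency.

**1. Introduction.** A response-adaptive design steers the number $N_{n,1}$ of patients on treatment 1 toward $nv$, where the target $v=\rho(\Theta)$ depends on unknown parameters. The distribution of $N_{n,1}$ matters both for power and for the number of patients who receive the inferior treatment. Hu, Rosenberger and Zhang (2006) gave a Cramér–Rao bound for its asymptotic variance. Hu, Zhang and He (2009) introduced the ERADE, which extends the biased coin of Efron (1971). With $\hat\rho_n$ denoting the estimated target, their main theorem gives

$$N_{n,1}-n\hat\rho_n=o_P(\sqrt n),\qquad \sqrt n\,(N_{n,1}/n-v)\xrightarrow{D}\mathrm N(0,\sigma^2),\tag{1.1}$$

and $\sigma^2$ equals the bound in exponential families.

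This theorem has since been extended in several directions. Alkhnefr, Hu and Zhai (2025) and Yagouti, Degenne and Kaufmann (2026) allow more than two treatments. Zhang (2026) gives a general class of efficient designs, with functional limit theorems and Gaussian approximations. Zhang and Zhang (2026) treat grouped and delayed responses, and Baldi Antognini, Frieri and Zagoraiou (2026) treat nonparametric targets. The distributional results in these papers are of first order. The normal limit does not involve the randomization parameter $\alpha$, and it does not explain the shortfall from the target seen in the simulations of Hu, Zhang and He (2009). Park and Yoshida (2023) obtain expansions for batched bandit experiments, but we know of no expansion for the ERADE. Its allocation probability is discontinuous and is recomputed after each patient.

In this paper, we carry both the limit theorem and the efficiency theorem to second order, for two treatments and under Conditions A–C below. In the nonlattice case, we show that

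$$P(N_{n,1}\le a)=\Phi(x)-\frac{\phi(x)}{\sigma\sqrt n}\Big\{\beta+\frac{\kappa(x^2-1)}{6\sigma^2}\Big\}+o(n^{-1/2}),\qquad x=\frac{a+1/2-nv}{\sigma\sqrt n},$$

uniformly in the integer $a$. The constants are explicit, and $\alpha$ enters only through $\beta$. We also find the limiting density of $N_{n,1}-n\hat\rho_n$. In the lattice case without asymptotic ties, we find the periodic term that must be added. For nonlattice exponential families, with the conditions holding locally uniformly, we show that no design with the same median bias is more concentrated than the ERADE to order $n^{-1/2}$. A bounded shift of the switching threshold removes that bias.

The main tool is an exact identity that expresses the event $\{N_{n,1}\le a\}$ through a backward path. This path starts from nonrandom sample sizes and is repelled by the target, so its first few steps decide the event. The construction adapts the planar duality for coalescing walks [Arratia (1979); see also Siegmund (1976)]. The limiting chain is an oscillating random walk in the sense of Kemperman (1974); stationary laws of such walks were studied by Borovkov (1980). The concentration bound adapts the Neyman–Pearson method for median unbiased estimators [see Akahira and Takeuchi (1981)].

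Section 2 contains the design, the theorems and examples. Section 3 compares the bias term with published simulations, and Section 4 gives concluding remarks. The theorems are proved in the Appendix.

**2. Second-order properties of the ERADE.**

*General framework.* For $k=1,2$, let $\xi_{1,k},\xi_{2,k},\ldots$ be the responses of the successive patients on treatment $k$. The two sequences are independent, and each is i.i.d. in $\mathbb R^d$ with mean $\theta_k$. Responses are observed at once. Put $\Theta=(\theta_1,\theta_2)$ and

$$\hat\theta_k(j)=\frac{\xi_{1,k}+\cdots+\xi_{j,k}+c_0\theta_{0,k}}{j+c_0},\qquad \hat\Theta(a,b)=(\hat\theta_1(a),\hat\theta_2(b)),\tag{2.1}$$

where $c_0\ge0$ and $\theta_{0,k}$ are fixed. Let $N_{m,k}$ be the number of the first $m$ patients who receive treatment $k$. Write $\hat\Theta_m=\hat\Theta(N_{m,1},N_{m,2})$ and $\hat\rho_m=\rho(\hat\Theta_m)$.

*The design.* Fix $\alpha\in[0,1)$ and a bounded measurable function $\gamma$. Each treatment first receives $m_0\ge1$ patients. For $m\ge2m_0$, put $D_m=N_{m,1}-m\hat\rho_m+\gamma(\hat\Theta_m)$. The next patient receives treatment 1 with probability

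$$p_{m+1}=\begin{cases}\alpha\hat\rho_m,&D_m>0,\\ \hat\rho_m,&D_m=0,\\ 1-\alpha(1-\hat\rho_m),&D_m<0.\end{cases}\tag{2.2}$$

The choice $\gamma=0$ is the ERADE of Hu, Zhang and He (2009). The following targets are taken from their paper.

EXAMPLE 1 (*Gaussian response*). Let $\xi_{j,k}$ consist of a normal observation with variance $\tau_k^2$ and its square. Take $c_0=0$, $m_0\ge2$ and $\rho=\tau_1^\lambda/(\tau_1^\lambda+\tau_2^\lambda)$. The Neyman target has $\lambda=1$, and the $D_A$-optimal target has $\lambda=4/3$.

EXAMPLE 2 (*Binary response*). Let $\theta_k=P_k=1-q_k\in(0,1)$, $c_0=1$ and $\theta_{0,k}=1/2$. The urn target is $q_2/(q_1+q_2)$, and the square-root target is $\sqrt{P_1}/(\sqrt{P_1}+\sqrt{P_2})$.

Write $v_1=v=\rho(\Theta)$, $v_2=1-v$ and $V=\operatorname{diag}(\operatorname{Var}(\xi_{1,1})/v_1,\operatorname{Var}(\xi_{1,2})/v_2)$. We use three conditions.

CONDITION A. $E\|\xi_{1,k}\|^3<\infty$ for $k=1,2$.

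CONDITION B. The function $\rho$ is continuous, with values in $(0,1)$, on a set that almost surely contains every $\hat\Theta(a,b)$ with $a,b\ge m_0$. It is differentiable in a neighborhood of $\Theta$ and twice differentiable at $\Theta$, with gradient $g=(g_1,g_2)$ and Hessian $H$ there. Moreover, $\sigma^2=g'Vg>0$, and $\gamma$ is continuous at $\Theta$.

CONDITION C. For some $r>2/3$ and some neighborhoods $\mathcal O_k$ of $\theta_k$,

$$E\sup_{j\ge m_0,\ \vartheta\in\mathcal O_2}\rho(\hat\theta_1(j),\vartheta)^{-r}<\infty,\qquad E\sup_{j\ge m_0,\ \vartheta\in\mathcal O_1}\{1-\rho(\vartheta,\hat\theta_2(j))\}^{-r}<\infty.$$

Condition C limits the chance that a few early responses shut a treatment out. It is automatic when $\rho$ is bounded away from 0 and 1. We verify it below for Examples 1 and 2, without truncating the targets.

Define

$$\zeta_{j,k}=g_k'(\xi_{j,k}-\theta_k)/v_k,\qquad A_j=v_2-\zeta_{j,1},\qquad B_j=v_1+\zeta_{j,2},$$

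and write $\zeta_k,A,B$ for generic copies. The *nonlattice case* is that in which $|Ee^{\mathrm it\zeta_1}Ee^{\mathrm it\zeta_2}|<1$ for all $t\ne0$. Put

$$\begin{gathered}\Delta=E\zeta_1^2-E\zeta_2^2,\qquad \kappa_0=v_1E\zeta_1^3+v_2E\zeta_2^3,\qquad \omega=g'VHVg,\\ d_0=c_0\sum_{k=1}^2g_k'(\theta_{0,k}-\theta_k)/v_k-\gamma(\Theta).\end{gathered}$$

The parameter $\alpha$ acts through two independent random walks $W_1$ and $W_2$, both started at 0. Their steps have the mixture laws

$$Y_1=\begin{cases}B&\text{with probability }1-\alpha v_1,\\-A&\text{with probability }\alpha v_1,\end{cases}\qquad Y_2=\begin{cases}A&\text{with probability }1-\alpha v_2,\\-B&\text{with probability }\alpha v_2,\end{cases}$$

so $EY_k=(1-\alpha)v_k>0$. Let $M_k=-\min_{j\ge0}W_k(j)$ and $T=M_1-M_2$. By the identity of Spitzer (1956), $M_k$ is compound Poisson and

$$EM_k=\sum_{j\ge1}j^{-1}E\{W_k(j)^-\}.\tag{2.3}$$

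The terms are $O(j^{-3/2})$, since $W^-\le|W-EW|^3/(EW)^2$ when $EW>0$. Finally, let $\Phi$ and $\phi$ be the standard normal distribution function and density, and set

$$\beta=ET+\tfrac12-v-\tfrac12\Delta+\tfrac12\operatorname{tr}(HV)+d_0,\qquad \kappa=\kappa_0+3\omega-3\sigma^2\Delta,\tag{2.4}$$

$$x_{n,a}=\frac{a+1/2-nv}{\sigma\sqrt n},\qquad \Psi_n(x)=\Phi(x)-\frac{\phi(x)}{\sigma\sqrt n}\Big\{\beta+\frac{\kappa(x^2-1)}{6\sigma^2}\Big\}.$$

THEOREM 2.1. *Under Conditions A–C, in the nonlattice case,*

$$\sup_{a\in\mathbb Z}|P(N_{n,1}\le a)-\Psi_n(x_{n,a})|=o(n^{-1/2}),\tag{2.5}$$

$$\sup_{a\in\mathbb Z}|\sigma\sqrt n\,P(N_{n,1}=a)-\phi(x_{n,a})|\to0.\tag{2.6}$$

*Furthermore,*

$$(D_n,\sqrt n(\hat\Theta_n-\Theta))\xrightarrow{D}(D,Z^*),\tag{2.7}$$

*where $Z^*\sim\mathrm N(0,V)$, and $D$ is independent of $Z^*$ with density*

$$\pi(t)=P(T-B<t)-P(T+A<t).$$

*Here $T$, $A$ and $B$ are independent.*

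REMARK 2.1. The distribution function of $N_{n,1}$ depends on $\alpha$, to this order, only through a shift of $ET$ patients. Squaring the identity $M_k\overset{D}{=}(M_k-Y_k)^+$, as in Kingman (1962), gives

$$2EY_k\,EM_k=EY_k^2-E\{(M_k-Y_k)^-\}^2.$$

The last term vanishes as $\alpha\to1$, because $(M_k-Y_k)^-$ is at most $|Y_k|$ and has mean $EY_k$. Hence

$$(1-\alpha)ET\to-\frac{(2v-1)(\sigma^2+v_1v_2)}{2v_1v_2}\qquad(\alpha\to1).$$

Heavy randomization therefore moves patients away from the treatment with the larger target.

In the *lattice case*, let $h$ be the maximal span of the sum of independent copies of $\zeta_1$ and $\zeta_2$. Each $\zeta_k$ then lies in a coset of $h\mathbb Z$. For $0\le a<n$, define $\ell_{n,a}\in[0,h)$ by

$$\sum_{j\le a}A_j-\sum_{j\le n-1-a}B_j\in\ell_{n,a}+h\mathbb Z\quad\text{a.s.}$$

Let $Z_x$ be independent of $T$, with the conditional law of $Z^*$ given $g'Z^*=\sigma x$. Put

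$$\tilde g=(g_1/v_1,-g_2/v_2),\qquad Q(z)=\tfrac12z'Hz-(g'z)(\tilde g'z)+d_0,\qquad \psi(t)=t-\lfloor t\rfloor-\tfrac12.$$

THEOREM 2.2. *Under Conditions A–C, in the lattice case, the expansion*

$$P(N_{n,1}\le a)=\Psi_n(x)+\frac{h\phi(x)}{\sigma\sqrt n}\,E\psi\Big(\frac{T+Q(Z_x)-\ell_{n,a}}h\Big)+o(n^{-1/2}),\qquad x=x_{n,a},\tag{2.8}$$

*holds*

(a) *uniformly over those $0\le a<n$ for which $x$ lies in a given closed set on which $\operatorname{Var}Q(Z_x)>0$;*

(b) *uniformly over all $0\le a<n$, if $A,B\in h\mathbb Z$ a.s. and $Q$ is a constant outside $h\mathbb Z$.*

The restrictions in (a) and (b) exclude ties at the switching threshold in the limit.

We turn to efficiency. A competing design may be any sequential allocation rule that does not use the unknown parameter. It may be randomized and may depend on $n$. We say that it has *median bias $\eta$ at $\Theta$* if

$$P_{\Theta_n}(N_{n,1}\le a_n)=\tfrac12+o(n^{-1/2})\tag{2.9}$$

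whenever $\Theta_n=\Theta+O(n^{-1/2})$ and $a_n=n\rho(\Theta_n)+\eta-1/2$ is an integer. For $\eta=0$, this is second-order median unbiasedness with a continuity correction. Some requirement of this kind is needed, since a fixed allocation is perfect at a single value of the target.

CONDITION D. Each response law ranges over a full-rank exponential family with open natural parameter space and natural sufficient statistic $\xi_{1,k}$. The target is twice continuously differentiable near $\Theta$, and the expectations in Condition C are bounded over a neighborhood of $\Theta$.

THEOREM 2.3. *Assume Conditions A–D, and assume that the nonlattice case holds at $\Theta$. Put*

$$\Psi_{n,\eta}(x)=\Phi(x)-\frac{\phi(x)}{\sigma\sqrt n}\Big\{\eta+\frac{\kappa x^2}{6\sigma^2}\Big\}.$$

(i) *Every design with median bias $\eta$ at $\Theta$ satisfies, uniformly for bounded $x_{n,a}$,*

$$\begin{aligned}P_\Theta(N_{n,1}\le a)&\le\Psi_{n,\eta}(x_{n,a})+o(n^{-1/2})&&\text{if }a+\tfrac12\ge nv+\eta,\\ P_\Theta(N_{n,1}\le a)&\ge\Psi_{n,\eta}(x_{n,a})-o(n^{-1/2})&&\text{if }a+\tfrac12\le nv+\eta.\end{aligned}\tag{2.10}$$

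(ii) *For every $\alpha\in[0,1)$, the design (2.2) has median bias $\eta=\beta-\kappa/(6\sigma^2)$ at $\Theta$, and it attains equality in (2.10).*

Consider any interval of length $O(\sqrt n)$ that has half-integer endpoints and contains $nv+\eta$. By Theorem 2.3, the design (2.2) maximizes the probability of this interval, up to $o(n^{-1/2})$, among all designs with its median bias. In this sense it is *second-order efficient*.

REMARK 2.2. Let $\eta_0(\Theta)$ be the value of $\beta-\kappa/(6\sigma^2)$ when $\gamma=0$. Under Condition D it is continuous, because (2.3) converges locally uniformly. Let $\gamma$ be a bounded function that equals $\eta_0$ on a compact parameter set. The design is then second-order median unbiased and second-order efficient at every interior point of that set where Theorem 2.3 applies. Its expansion (2.5) no longer depends on $\alpha$.

EXAMPLE 1 (*Continued*). This is a nonlattice case. To check Condition C, let $K$ be the last $j\ge2$ with $\hat\tau_1^2(j)<\tau_1^2/2$, with $K=2$ if there is none. Then $K$ has an exponential tail. Since $j\hat\tau_1^2(j)$ is nondecreasing,

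$$\inf_{j\ge2}\hat\tau_1^2(j)/\tau_1^2\ge\min(1/2,\chi/K),\qquad \chi=2\hat\tau_1^2(2)/\tau_1^2\sim\chi_1^2.$$

For $r=0.7$ we have $r\lambda/2<1/2$. Hölder's inequality and symmetry give Condition C, locally uniformly in the parameter. Evaluating (2.4) with $\gamma=0$ gives

$$\sigma^2=\tfrac12\lambda^2v(1-v),\qquad \beta=ET+(\lambda-\tfrac12)(2v-1),\qquad \kappa=\lambda\sigma^2(2v-1).$$

The correction of Remark 2.2 is $\eta_0=ET+(5\lambda-3)(2v-1)/6$.

EXAMPLE 2 (*Continued*). Take $\gamma=0$. The estimate $\hat\theta_k(j)$ is at distance at least $1/(2j+2)$ from 0 and 1, and it stays near $P_k$ after a time with an exponential tail. So Condition C holds, locally uniformly.

(i) For the urn target, $h=1/(q_1+q_2)$, $A_j=h(1-\xi_{j,1})$, $B_j=h(1-\xi_{j,2})$ and $Q\equiv h(P_2-P_1)$. Theorem 2.2(b) applies whenever $P_1\ne P_2$. The walks $W_k/h$ have steps in $\{-1,0,1\}$, so $M_k/h$ is geometric and $ET=h\alpha(1-2v)/(1-\alpha)$. Also $\frac12\operatorname{tr}(HV)=\Delta=(1-2v)(h-1)$. For $P_1>P_2$, (2.8) therefore reduces to (2.5) with $\beta$ replaced by

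$$\beta^*=-\frac1{q_1+q_2}\Big\{v+\frac{\alpha(2v-1)}{1-\alpha}\Big\}.\tag{2.11}$$

(ii) For the square-root target, the spans of $\zeta_1$ and $\zeta_2$ have ratio $(P_2/P_1)^{3/2}$. Theorems 2.1 and 2.3 apply when this ratio is irrational.

(iii) For the square-root target with $P_1=P_2=P$ and $6P\notin\mathbb Z$, *the local limit theorem (2.6) is false for every $\alpha$*. Here

$$h=\frac1{4P},\qquad Q(z)=-\frac{3(z_1^2-z_2^2)}{32P^2},\qquad \ell_{n,a}/h\equiv3P(2a+1-n)\pmod 1.$$

Thus $Q(Z_x)$ is centered normal, with variance a positive multiple of $x^2$, and $M_1,M_2$ are identically distributed. By the Fourier series of $\psi$, for $x\neq0$ the expectation in (2.8) equals $\mathcal R_x(\ell_{n,a}/h)$, where, for some $c>0$,

$$\mathcal R_x(t)=\sum_{j\ge1}\frac{\sin(2\pi jt)}{\pi j}\,\big|Ee^{2\pi\mathrm ijM_1/h}\big|^2e^{-cj^2x^2}.$$

The integers $j$ for which $6Pj$ is within a given positive distance of $\mathbb Z$ have bounded gaps. Along even $n$ we can therefore choose $a=n/2+j_n$ with $6Pj_n\to0$ modulo 1 and $x_{n,a}\to x\ne0$. Theorem 2.2(a), applied at $a$ and $a-1$, gives

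$$\sigma\sqrt n\,P(N_{n,1}=a)\to\phi(x)\{1+2h\mathcal R_x(3P)\}.$$

The first term of $\mathcal R_x(3P)$ is nonzero, because a compound Poisson characteristic function has no zeros. This term dominates the rest for large $x$, so the limit differs from $\phi(x)$. The nonlattice assumption therefore cannot be dropped from Theorem 2.1.

**3. Comparison with published simulations.** Table 1 of Hu, Zhang and He (2009) reports mean allocation proportions for the urn target with $n=100$. Its first four rows are compared below with $v+\beta^*/n$ from (2.11). Our theorems concern distribution functions rather than means, so the comparison is only illustrative.

| $P_1,P_2$ | $v$ | Simulated, $\alpha=1/2$ | $v+\beta^*/n$, $\alpha=1/2$ | Simulated, $\alpha=2/3$ | $v+\beta^*/n$, $\alpha=2/3$ |
|---|---|---|---|---|---|
| 0.9, 0.7 | 0.750 | 0.72 | 0.719 | 0.72 | 0.706 |
| 0.9, 0.6 | 0.800 | 0.78 | 0.772 | 0.77 | 0.760 |
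| 0.9, 0.5 | 0.833 | 0.81 | 0.808 | 0.80 | 0.797 |
| 0.9, 0.3 | 0.875 | 0.85 | 0.855 | 0.85 | 0.845 |

The second-order term has the sign and approximately the size of the observed shortfall.

**4. Concluding remarks.** For nonlattice exponential families, the only second-order effect of randomization on the distribution of $N_{n,1}$ is a bias, and this bias can be computed and removed.

Our assumptions are stronger than those needed for (1.1). Third moments appear in $\kappa$. The estimator must be specified beyond a Bahadur representation, since a change of order $1/n$ in it alters $d_0$. We have not treated lattice cases with asymptotic ties, such as the urn target at $P_1=P_2$, and Theorem 2.3 covers only the nonlattice case. The backward path relies on planarity, so three or more treatments would need another argument.

## APPENDIX: PROOFS

An event is *negligible* if its probability is $o(n^{-1/2})$. The letters $C$ and $c$ denote positive constants, and $n$ is taken large.

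For Theorem 2.3(ii), we also need (2.5) along parameters $\Theta_n\to\Theta$, under Condition D and with $\Theta$ nonlattice. In that setting, $v,\sigma,g,\ldots$ are evaluated at $\Theta_n$ for fixed $n$, and at $\Theta$ in limits. The proofs below cover this setting for the following reasons:

- The fourth moments and the expectations in Condition C are bounded.
- The Taylor remainders of $\rho$ are uniform.
- The response laws converge weakly, together with their moments. In particular, their characteristic functions converge locally uniformly.

Let $\Sigma_j$ be the partial sums of centered i.i.d. vectors with finite third moment. The inequality of Fuk and Nagaev (1971), in maximal form, states that

$$P\Big(\max_{j\le l}\|\Sigma_j\|>t\Big)\le Clt^{-3}+Ce^{-ct^2/l}.\tag{A.1}$$

The constants depend only on the dimension and a bound for the third moment. Applying (A.1) to the blocks $j\le t$ and $2^{i-1}t<j\le2^it$, $i\ge1$, gives

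$$P\Big(\sup_j(\|\Sigma_j\|-\varepsilon j)>t\Big)\le C_\varepsilon t^{-2}.\tag{A.2}$$

LEMMA A.1. *For each $\varepsilon>0$, the event $\{\max_{j\le n}|N_{j,1}-jv|>3\varepsilon n\}$ is negligible.*

PROOF. We may take $\varepsilon<1$ so small that $\alpha(v_k+\varepsilon)\le v_k$ for $k=1,2$. Choose $1/4<\delta<\delta'<1-1/(2r)$. Shrink the $\mathcal O_k$ so that $|\rho-v|\le\varepsilon$ on $\mathcal O_1\times\mathcal O_2$. Outside a negligible event, the following hold:

- $\hat\theta_k(j)\in\mathcal O_k$ for all $j\ge n^\delta$, by (A.2).
- $\rho(\hat\theta_1(j),\vartheta)\ge n^{\delta'-1}$ for $j\ge m_0$ and $\vartheta\in\mathcal O_2$, and likewise for $1-\rho$, by Condition C and Markov's inequality.
- The martingale $\sum_{2m_0<i\le j}(N_{i,1}-N_{i-1,1}-p_i)$ is at most $n^{2/3}$ in absolute value for $j\le n$, by Azuma's inequality.

Suppose that $N_{\lfloor\varepsilon n\rfloor,1}<n^\delta$. For $\varepsilon n/2\le j\le\varepsilon n$ we then have $N_{j,2}\ge n^\delta$, and so $D_j\le n^\delta-\varepsilon n^{\delta'}/2+C<0$. Thus $p_{j+1}\ge1-\alpha$ on this range. This forces $N_{\lfloor\varepsilon n\rfloor,1}\ge cn$, a contradiction. The same argument applies to treatment 2. Hence $|\hat\rho_j-v|\le\varepsilon$ for $j\ge\varepsilon n$.

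If $j\le n$ and $N_{j,1}-jv>2\varepsilon n$, then $j>\varepsilon n$ and $D_j>0$, so $p_{j+1}\le v$. Summing from the last time at which $N_{j,1}-jv\le2\varepsilon n$ gives $N_{j,1}-jv\le2\varepsilon n+1+2n^{2/3}$. The lower bound is symmetric. □

*The backward path.* For every site $(a,b)$ with $a,b\ge m_0$, whether or not the trial visits it, put

$$G(a,b)=a-(a+b)\rho(\hat\Theta(a,b))+\gamma(\hat\Theta(a,b)).$$

Let $p(a,b)$ be the probability that (2.2) prescribes there. We realize the design with independent uniform variables $U_j$, called the coins: patient $j+1$ receives treatment 1 when $U_j\le p(N_{j,1},N_{j,2})$. Put $I(a,b)=1\{N_{a+b+1,1}\le a\}$. Then

$$I(a,b)=\begin{cases}I(a-1,b),&U_{a+b}\le p(a,b),\\ I(a,b-1),&U_{a+b}>p(a,b).\end{cases}\tag{A.3}$$

Indeed, the three indicators agree unless $N_{a+b,1}=a$. In that case $I(a-1,b)=0$ and $I(a,b-1)=1$, while $I(a,b)=0$ exactly when the next patient receives treatment 1.

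From now on, $a=a_n$ satisfies $|a-nv|\le n^{11/20}$. Write

$$m=n-1,\quad b=m-a,\quad y=a-mv,\quad u=y/\sqrt m,\quad x_n=x_{n,a},\quad I=1\{N_{n,1}\le a\}.$$

Let $J=\lfloor n\min(v_1,v_2)/4\rfloor$ and $z_0=(a,b)$. For $j<J$, let $z_{j+1}=z_j-(1,0)$ if $U_{m-j}\le p(z_j)$, and $z_{j+1}=z_j-(0,1)$ otherwise. By (A.3), $I=I(z_j)$ for all $j\le J$.

Divide each of the samples $(\xi_{j,1})_{j\le a}$ and $(\xi_{j,2})_{j\le b}$ at its midpoint. The two first parts form the *earlier half* of the data, and the rest is the *later half*. The last $J$ responses of each sample belong to the later half. Put $\mu=(1-\alpha)\min(v_1,v_2)$.

LEMMA A.2. *There are an event $\Omega_n$ with negligible complement and a variable $R\ge1$ with the following properties. The variable $R$ depends only on the later half and the coins, and $P(R>t)\le Ct^{-2}$. For each fixed $L\ge0$ and large $n$, on $\Omega_n$,*

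$$|G(z_L)|>R+\mu L/2\quad\Longrightarrow\quad I=1\{G(z_L)>0\}.$$

PROOF. A small $\varepsilon>0$ will be chosen below. Consider four centered i.i.d. sequences: the two samples read backward and centered, and the centered indicators of

$$\{U_{m-l}\le\alpha v_1+\varepsilon\}\quad\text{and}\quad\{U_{m-l}>1-\alpha v_2-\varepsilon\},\qquad l\ge0.$$

Let $R_0$ be the maximum of $\|\Sigma_j\|-\varepsilon j$ over these sequences and $0\le j\le J$. Fix a ball about $\Theta$, of radius at most $\varepsilon$, on which $|\rho-v|\le\varepsilon$ and $\|\nabla\rho-g\|\le1$. Let $\Omega_n$ be the event that

- $\hat\Theta(a-i,b-i')$ lies in this ball for all $0\le i,i'\le J$;
- $R_0\le\sqrt n$;
- $\max_{j\le n}|N_{j,1}-jv|\le\mu J/8$.

Its complement is negligible by (A.2) and Lemma A.1. We work on $\Omega_n$.

Write $z_j=(a-i_j,b-j+i_j)$ and $y_j=a-i_j-v(m-j)$. From (2.1),

$$(a+c_0)\{\hat\theta_1(a-i)-\hat\theta_1(a)\}=i\{\hat\theta_1(a-i)-\theta_1\}-\sum_{a-i<l\le a}(\xi_{l,1}-\theta_1),$$

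and similarly for treatment 2. Hence $m\|\hat\Theta(z_j)-\hat\Theta(z_0)\|\le C(\varepsilon j+R_0)$. Also

$$G(z_j)-G(z_0)=-i_j+j\rho(\hat\Theta(z_j))-m\{\rho(\hat\Theta(z_j))-\rho(\hat\Theta(z_0))\}+O(1).$$

It follows that, with $C_1$ independent of $\varepsilon$,

$$|G(z_j)-G(z_0)-(y_j-y)|\le C_1(\varepsilon j+R_0+1).\tag{A.4}$$

Suppose that $G(z_l)>0$ for $L\le l<j$. At these sites $p(z_l)\le\alpha v+\varepsilon$, so $i_j-i_L\le(\alpha v+\varepsilon)(j-L)+2\varepsilon j+2R_0$. Therefore

$$y_j-y_L\ge\mu(j-L)-3\varepsilon j-2R_0.\tag{A.5}$$

Take $C_2=2C_1+3$, $\varepsilon=\mu/(2C_2)$ and $R=C_2(R_0+1)$. The tail bound for $R$ follows from (A.2). By (A.4) and (A.5),

$$G(z_j)\ge G(z_L)+\mu(j-L)/2-\mu L/2-R.$$

If $G(z_L)>R+\mu L/2$, induction shows that $G(z_j)>0$ for all $L\le j\le J$. Since $y_L=o(n)$, (A.5) then gives $y_J\ge\mu J/4$. Consequently

$$N_{m-J+1,1}\le v(m-J+1)+\mu J/8\le a-i_J,$$

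which means $I=I(z_J)=1$. If $G(z_L)<-R-\mu L/2$, the symmetric argument gives $y_J\le-\mu J/4$ and $I=0$. □

Next define

$$Z=\frac1{\sqrt m}\Big(\sum_{j\le a}\frac{\xi_{j,1}-\theta_1}{v_1},\ \sum_{j\le b}\frac{\xi_{j,2}-\theta_2}{v_2}\Big),\qquad \Lambda=\sqrt m\,g'Z,\qquad S=y-\Lambda.$$

Then $\Lambda=\sum_{j\le a}\zeta_{j,1}+\sum_{j\le b}\zeta_{j,2}$ and $S=\sum_{j\le a}A_j-\sum_{j\le b}B_j$. The estimates that follow use only $y=O(n^{11/20})$, so they also apply at sites within a bounded distance of $z_0$.

LEMMA A.3. *The event $\{\|Z\|>n^{1/20}\}$ is negligible. On its complement, with a nonrandom bound for the $o(1)$ term,*

$$G(z_0)=S\,(1+\tilde g'Z/\sqrt m)-Q(Z)+o(1)(1+\|Z\|^2).$$

PROOF. The first assertion follows from (A.1). Write $Z=(Z^{(1)},Z^{(2)})$. Since $a=mv_1+u\sqrt m$,

$$\hat\theta_1(a)-\theta_1=\frac{Z^{(1)}}{\sqrt m}+\frac{c_0(\theta_{0,1}-\theta_1)-uZ^{(1)}}{mv_1}+O(n^{-3/2+3/20}).$$

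The same formula holds for treatment 2, with $-u$ in place of $u$. Taylor's theorem and the continuity of $\gamma$ give

$$G(z_0)=S+u\,\tilde g'Z-\tfrac12Z'HZ-d_0+o(1)(1+\|Z\|^2).$$

Now substitute $u=g'Z+S/\sqrt m$. □

We need two classical facts about $S$. First, the Berry–Esseen theorem, applied to one half of the data, gives

$$\sup_tP(t\le S\le t+1\mid\text{the other half and the coins})\le Cn^{-1/2}.\tag{A.6}$$

Second, let $\sigma_n^2=\operatorname{Var}\Lambda=m\sigma^2+y\Delta$. Esseen's expansion states that

$$P(\Lambda\le t\sigma_n)=\Phi(t)-\phi(t)\frac{\kappa_0(t^2-1)}{6\sigma^3\sqrt n}+o(n^{-1/2}).\tag{A.7}$$

This is uniform in $t$ in the nonlattice case, and uniform over lattice midpoints $t\sigma_n$ otherwise. See Feller (1971), Section XVI.4, Theorems 1 and 2. Those proofs apply to our two types of summands, because they use only two properties of the characteristic function $(Ee^{\mathrm it\zeta_1})^a(Ee^{\mathrm it\zeta_2})^b$. One is the third-order expansion of its logarithm at 0. The other is the bound $\exp\{-cn\operatorname{dist}(t,\Gamma)^2\}$ for its modulus on compact sets. Here $\Gamma=\{0\}$ in the nonlattice case, and $\Gamma=(2\pi/h)\mathbb Z$ in the lattice case.

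By passing to subsequences, we assume that $x_n\to x\in[-\infty,\infty]$ and, in the lattice case, that $\ell_{n,a}\to\ell$. Let $\nu$ be Lebesgue measure in the nonlattice case, where we put $\ell_{n,a}=\ell=0$. In the lattice case, let $\nu$ be $h$ times counting measure on $\ell+h\mathbb Z$.

For random vectors $\Xi_n$, write $(S,\Xi_n)\Rightarrow\mathfrak m$ if

$$\sigma\sqrt n\,Ef(S,\Xi_n)\to\int f\,d\mathfrak m$$

for all bounded continuous $f$ that vanish when the first argument is outside a bounded set. As with weak convergence, this extends to such $f$ that are only continuous $\mathfrak m$-a.e. Let $\Upsilon_L$ consist of the last $L$ responses of each sample and the coins $U_m,\ldots,U_{m-L+1}$. We write $\mathcal L$ for a law. Any expression with the factor $\phi(\pm\infty)$ is zero.

LEMMA A.4. *For each fixed $L$,*

$$(S,Z,\Upsilon_L)\Rightarrow\mathfrak m_L:=\phi(x)\,\nu\otimes\mathcal L(Z_x)\otimes\mathcal L(\Upsilon_L).$$

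PROOF. We use the Fourier method of Breiman (1968), Chapter 10. Choose a strictly positive function $w(s)=O(s^{-2})$ of the form $(2\pi)^{-1}\int\hat w(t)e^{\mathrm its}\,dt$, with $\hat w$ continuous and compactly supported. A sum of two Fejér kernels with incommensurable scales will do.

Fix a vector $\tau$ and put $\chi_n(t)=Ee^{\mathrm itS+\mathrm i\tau'Z}$. For $t_0\in\Gamma$,

$$\chi_n(t_0+t/\sqrt m)=e^{\mathrm it_0\ell_{n,a}}e^{\mathrm itu}\,Ee^{\mathrm i(\tau-tg)'Z}.\tag{A.8}$$

For small $t$, each factor of $\chi_n(t)$ coming from treatment $k$ has modulus at most $1-t^2E\zeta_k^2/4+C(|t|^3+1/n)$. On compact sets disjoint from $\Gamma$, the product of one factor of each type has modulus at most $1-c$. Together with (A.8), this gives $|\chi_n(t)|\le C\exp\{-cn\operatorname{dist}(t,\Gamma)^2\}$ on compact sets.

We have $E\{w(S)e^{\mathrm i\tau'Z}\}=(2\pi)^{-1}\int\hat w\chi_n$. The central limit theorem and dominated convergence near each $t_0$ yield

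$$\sigma\sqrt n\,E\{w(S)e^{\mathrm i\tau'Z}\}=\Big\{\sum_{t_0\in\Gamma}\hat w(t_0)e^{\mathrm it_0\ell}\Big\}\Big\{\frac\sigma{2\pi}\int e^{\mathrm itu}Ee^{\mathrm i(\tau-tg)'Z^*}dt\Big\}+o(1).$$

The first factor equals $\int w\,d\nu$, by Poisson summation in the lattice case. The second equals $\phi(u/\sigma)Ee^{\mathrm i\tau'Z_{u/\sigma}}$ by Fourier inversion, and $u/\sigma\to x$.

The same calculation applies to $w(s)e^{\mathrm i\tau_0s}$ for any real $\tau_0$. By Lévy's continuity theorem, the finite measures $\sigma\sqrt n\,w(s)P(S\in ds,Z\in dz)$ converge weakly to $w\,\mathfrak m_0$. This proves the case $L=0$.

For general $L$, apply this case at the site $(a-L,b-L)$, whose data are independent of $\Upsilon_L$. Given $\Upsilon_L$, restoring the last responses changes $Z$ by $o(1)$ on bounded sets and translates $S$. The translation carries the limiting measure for the smaller site to $\nu$. By (A.6), we may integrate over $\Upsilon_L$ by bounded convergence. □

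The next lemma reduces the adaptive design to a statistic with nonrandom sample sizes.

LEMMA A.5. *In the lattice case with $x$ finite, assume either $\operatorname{Var}Q(Z_x)>0$ or the hypothesis of Theorem 2.2(b). Then $(S,Z,I)\Rightarrow\mathfrak m$, where*

$$\int f\,d\mathfrak m=\phi(x)\,E\int f\big(s,Z_x,1\{s-Q(Z_x)>T\}\big)\,\nu(ds).$$

PROOF. For infinite $x$, this follows from Lemma A.4. Let $x$ be finite.

Given $(s,z,\Upsilon_L)$, define $X_0=s-Q(z),X_1,\ldots,X_L$ as follows. Compare the coin $U_{m-j}$ with $\alpha v_1$ if $X_j>0$, and with $1-\alpha v_2$ if $X_j\le0$. If the coin does not exceed this threshold, subtract the next unused term of $A_a,A_{a-1},\ldots$. Otherwise add the next unused term of $B_b,B_{b-1},\ldots$. Under $\mathfrak m_L$ and given $(s,z)$, this is a Markov chain. Its steps are distributed as $Y_1$ from positive states and as $-Y_2$ from the other states.

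Almost everywhere under $\mathfrak m_L$, no coin equals a threshold and no $X_j$ is zero. To see the second claim, note that $X_j-X_0$ belongs to a finite set determined by $\Upsilon_L$. The measure of $X_0$ has no atoms if $\nu$ is Lebesgue measure or if the Gaussian polynomial $Q(Z_x)$ is nonconstant. Under the hypothesis of Theorem 2.2(b), all $X_j$ lie in a coset of $h\mathbb Z$ that does not contain 0.

By Lemma A.3, uniformly on compact sets of $(S,Z,\Upsilon_L)$ and for $0\le i,i'\le L$,

$$G(a-i,b-i')=S-Q(Z)-\sum_{a-i<l\le a}A_l+\sum_{b-i'<l\le b}B_l+o(1),$$

and the estimated targets at these sites tend to $v$. Near any point without ties, the first $L$ steps of the backward path therefore agree with those of the chain for large $n$. Lemma A.4 and the extended continuous mapping theorem show that $(S,Z,G(z_L))$ converges, in the sense of $\Rightarrow$, to the image of $\mathfrak m_L$ under $(s,z,X_L)$.

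We now find the fate of the chain. Realize it for all times as $X_0+W_1(i)-W_2(i')$. The index $i$ advances when the current value is positive, and $i'$ advances otherwise.

- If $X_0>T$, then $X_0+\min W_1>\min W_2$. So $i'$ never passes the first minimizer of $W_2$, and $X_L/L\to(1-\alpha)v_1$.
- If $X_0\le T$, then $i$ never passes the first minimizer of $W_1$, and $X_L/L\to-(1-\alpha)v_2$.

In both cases, $1\{X_L>0\}\to1\{X_0>T\}$ and $\lim|X_L|/L\ge\mu$.

Finally, fix $K\ge1$. On $\Omega_n$, Lemma A.2 shows that $I\ne1\{G(z_L)>0\}$ requires $R>\mu L/4$ or $|G(z_L)|\le3\mu L/4$. Applying (A.6) to the first alternative gives

$$\limsup_n\sigma\sqrt n\,P\big(|S|\le K,\ I\ne1\{G(z_L)>0\}\big)\le CKL^{-2}+\mathfrak m_L\big(|s|\le K,\ |X_L|\le3\mu L/4\big).$$

The right side tends to 0 as $L\to\infty$. Letting $n\to\infty$ and then $L\to\infty$ proves the lemma. □

PROOF OF THEOREMS 2.1 AND 2.2. For (2.5) and (2.8), it suffices to consider the subsequences fixed above. Values with $|a-nv|>n^{11/20}$ are then covered by monotonicity, since both approximations are within $o(n^{-1/2})$ of 0 or 1 at the ends of that range and beyond.

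Let $s_n=0$ in the nonlattice case and $s_n=\ell_{n,a}+h/2$ in the lattice case. Write $s_\infty$ for the limit. Since $y=\sigma\sqrt n\,x_n+v-1/2$,

$$\frac{y-s_n}{\sigma_n}=x_n-\frac{s_n+1/2-v+\Delta x_n^2/2}{\sigma\sqrt n}+O\Big(\frac{1+|x_n|^3}n\Big).$$

Hence (A.7) gives

$$P(S>s_n)=\Phi(x_n)-\frac{\phi(x_n)}{\sigma\sqrt n}\Big\{s_n+\frac12-v+\frac{\Delta x_n^2}2+\frac{\kappa_0(x_n^2-1)}{6\sigma^2}\Big\}+o(n^{-1/2}).\tag{A.9}$$

We compare $I$ with $1\{S>s_n\}$. Outside a negligible event, Lemma A.3 gives $|G(z_0)-S|\le|S|/2+C(1+\|Z\|^2)$. By Lemma A.2 with $L=0$, the two indicators can then differ only if $|S|\le C(R+\|Z\|^2)$.

Write $Z=Z_{\rm e}+Z_{\rm l}$ for the contributions of the earlier and later halves. Both have bounded third moments, by Rosenthal's inequality. Each of $R$, $Z_{\rm e}$ and $Z_{\rm l}$ is determined by one half of the data and the coins. So (A.6) gives, for $j\ge1$,

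$$\begin{aligned}&P\big(j\le|S|<j+1,\ |S|\le C(R+\|Z\|^2)\big)\\&\qquad\le Cn^{-1/2}\{P(R\ge cj)+P(\|Z_{\rm e}\|^2\ge cj)+P(\|Z_{\rm l}\|^2\ge cj)\}\le Cn^{-1/2}j^{-3/2}.\end{aligned}$$

The region $|S|>K$ thus contributes at most $CK^{-1/2}+o(1)$ to $\sqrt n\,E|I-1\{S>s_n\}|$. Apply Lemma A.5 on $|S|\le K$, where $\pm K$ are not atoms of $\nu$, and let $K\to\infty$. Since $T+Q(Z_x)$ is integrable, we obtain

$$\sigma\sqrt n\,\{EI-P(S>s_n)\}\to\phi(x)\,E\int\big[1\{s>T+Q(Z_x)\}-1\{s>s_\infty\}\big]\nu(ds).\tag{A.10}$$

For real $t$, the integral $\int[1\{s>t\}-1\{s>s_\infty\}]\nu(ds)$ equals $s_\infty-t$ in the nonlattice case. In the lattice case it equals

$$-h\lfloor(t-\ell)/h\rfloor=s_\infty-t+h\psi((t-\ell)/h).$$

Also $EZ_xZ_x'=V+(x^2-1)Vgg'V/\sigma^2$ and $\tilde g'Vg=\Delta$, so

$$EQ(Z_x)=\tfrac12\operatorname{tr}(HV)+\frac{\omega(x^2-1)}{2\sigma^2}-\Delta x^2+d_0.$$

Now add (A.9) and (A.10). The terms in $s_n$ and $s_\infty$ cancel in the limit, and the remaining polynomial is $\beta+\kappa(x^2-1)/(6\sigma^2)$. In the periodic term we may replace $(x,\ell)$ by $(x_n,\ell_{n,a})$. This is because $\psi$ is bounded and, for finite $x$, its limiting argument is almost surely not an integer. This proves (2.5) and (2.8). Differencing (2.5) gives (2.6).

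It remains to prove (2.7). Let $f$ be continuous with compact support, and let $x$ be finite. Put $z^+=(a,n-a)$, and let $S^+,Z^+$ be the analogues of $S,Z$ at that site. On $\{N_{n,1}=a\}$, the variable $f(D_n,\sqrt n(\hat\Theta_n-\Theta))$ equals

$$f^+=f\big(G(z^+),\sqrt n(\hat\Theta(z^+)-\Theta)\big).$$

By Lemma A.3, for some $K$,

$$|f^+-f(S^+-Q(Z^+),Z^+)|\le o(1)\,1\{|S^+|\le K\}.$$

The right side has expectation $o(n^{-1/2})$ by (A.6). Moreover,

$$1\{N_{n,1}=a\}=I(a,n-a-1)-I(a-1,n-a).$$

Passing from $(a,n-a-1)$ to $z^+$ adds one response and changes $S$ to $S-B$. This response is independent of $S$, $Z$ and $I(a,n-a-1)$ jointly, since the value of that indicator is settled before the response can be observed. Condition on it and apply Lemma A.5, using (A.6) for domination. After the substitution $t=s-B-Q(Z_x)$,

$$\sigma\sqrt n\,E\{f^+I(a,n-a-1)\}\to\phi(x)\,E\int f(t,Z_x)1\{t>T-B\}\,dt.$$

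For the site $(a-1,n-a)$, the same argument gives this limit with $T+A$ in place of $T-B$. Subtracting,

$$\sigma\sqrt n\,E\big[f(D_n,\sqrt n(\hat\Theta_n-\Theta));\,N_{n,1}=a\big]\to\phi(x)\int Ef(t,Z_x)\,\pi(t)\,dt.$$

This holds along every sequence with $x_n\to x$, hence uniformly for bounded $x_n$. Sum over $|x_{n,a}|\le K'$ and let $K'\to\infty$, using (2.5) for the remaining $a$. The limit is $\int Ef(t,Z^*)\pi(t)\,dt$. In particular $\pi\ge0$ a.e. Since $\int\pi=E(A+B)=1$, no mass is lost, and (2.7) follows. □

PROOF OF THEOREM 2.3. (i) Run an arbitrary design until it assigns either an $(a+1)$th patient to treatment 1 or an $(n-a)$th patient to treatment 2. One of these happens within $n$ assignments, and $N_{n,1}\le a$ exactly when the second happens first. Thus $I=1\{N_{n,1}\le a\}$ depends only on the randomization, the first $a$ responses on treatment 1 and the first $b=n-1-a$ responses on treatment 2. It is a randomized test in an experiment with fixed sample sizes.

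Let $P_t$ be the law obtained by tilting the response density on treatment $k$ by $e^{t\zeta_k}$. For small $t$ this law belongs to the model, with a parameter $\Theta(t)$ given by

$$\theta_k(t)=\theta_k+tE\{(\xi_{1,k}-\theta_k)\zeta_{1,k}\}+\tfrac12t^2E\{(\xi_{1,k}-\theta_k)\zeta_{1,k}^2\}+O(|t|^3).$$

The derivative of $\Theta(t)$ at 0 is $Vg$. Hence

$$\rho(\Theta(t))=v+\sigma^2t+\tfrac12(\kappa_0+\omega)t^2+o(t^2).$$

Take any sequence $a=a_n$ with $x_n$ bounded. Choose $t=t_n\to0$ so that $n\rho(\Theta(t))+\eta=a+1/2$. Then $t=x_n/(\sigma\sqrt n)+O(1/n)$, and $t$ has the sign of $a+1/2-nv-\eta$. By (2.9), $E_tI=1/2+o(n^{-1/2})$. Furthermore,

$$E_t\Lambda=t\sigma_n^2+\tfrac12n\kappa_0t^2+o(1)=\sigma\sqrt n\,x_n-\eta+x_n^2\Big(\Delta-\frac\omega{2\sigma^2}\Big)+o(1).$$

Put $\lambda_n=E_t\Lambda-\kappa_0/(6\sigma^2)$ and $I^*=1\{\Lambda\le\lambda_n\}$. The expansion (A.7) also holds under $P_t$ for $\Lambda$ standardized by its $P_t$-mean and variance, because the tilted moments converge and the tilted characteristic functions converge locally uniformly. It gives $E_tI^*=1/2+o(n^{-1/2})$. Under $P_0=P_\Theta$, (A.7) gives

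$$E_0I^*=\Phi(x_n)-\frac{\phi(x_n)}{\sigma\sqrt n}\Big\{\eta+x_n^2\Big(\frac{\kappa_0}{6\sigma^2}+\frac\omega{2\sigma^2}-\frac\Delta2\Big)\Big\}+o(n^{-1/2})=\Psi_{n,\eta}(x_n)+o(n^{-1/2}).$$

In the fixed-sample experiment, $dP_0/dP_t=e^{-t\Lambda}E_0e^{t\Lambda}$. Its value $C_n$ at $\Lambda=\lambda_n$ is bounded. If $t\ge0$, then $(I-I^*)(dP_0/dP_t-C_n)\le0$ pointwise, so

$$E_0I-E_0I^*\le C_n(E_tI-E_tI^*)=o(n^{-1/2}).$$

If $t\le0$, the inequality is reversed. The sequence $a_n$ was arbitrary, so (2.10) follows.

(ii) For $\eta=\beta-\kappa/(6\sigma^2)$ we have $\Psi_n=\Psi_{n,\eta}$, so (2.5) gives equality in (2.10). Now let $\Theta_n$ and $a_n$ be as in (2.9), and apply (2.5) along $\Theta_n$. The standardized argument is $\eta/(\sigma(\Theta_n)\sqrt n)$. Therefore

$$P_{\Theta_n}(N_{n,1}\le a_n)=\frac12+\frac{\phi(0)}{\sigma\sqrt n}\Big(\eta-\beta+\frac\kappa{6\sigma^2}\Big)+o(n^{-1/2})=\frac12+o(n^{-1/2}).\qquad\square$$
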